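\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}

\title{Learning simulable states: a short proof for ontological models\\
and an obstruction for low entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a quantum state is to predict new measurements from the statistics of
old ones. When can a classical computer do this efficiently? Yoganathan proposed
two classically simulable examples: slightly entangled states, and states with an
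efficient ontological model. We show that the first theorem cannot be proved
unless $\PNP$, even for computational basis states. We prove the second at full
strength, with a better sample bound, in about a page. The proof uses no
fat-shattering dimension, random access codes or linear programming. Its only
outside ingredients are the inequalities of Markov and Hoeffding. With the
Golden--Thompson inequality added, the same argument proves and sharpens
Aaronson's quantum Occam's razor.
\end{abstract}

\section{Introduction}

Predicting most measurements of a quantum state takes far less data than
reconstructing the state. Aaronson~\cite{Aar07} proved that any hypothesis which
fits $O(n)$ randomly drawn measurements of an $n$-qubit state is likely to fit the
next one too. Finding such a hypothesis is a separate, computational, problem.
Rocchetto~\cite{Roc18} solved it in polynomial time for stabiliser states under
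Pauli measurements.

Yoganathan~\cite{Yog19} asked which other simulable states behave in this way,
and formulated a sufficient condition, \textit{efficient invertibility}. Its
sufficiency is immediate from the definitions, so the mathematical content of that
paper lies in its two applications. We treat both, with different outcomes.

The first application \cite[Theorem 2]{Yog19} asserts that slightly entangled
states are efficiently learnable under low Schmidt rank measurements. \textit{We
do not prove this assertion. We show that it implies $\PNP$.} For the measurements
covered by Jozsa's simulation theorem~\cite{Joz06} it is equivalent to $\PNP$. The
assertion has been quoted as established, for example by Bittel et
al.~\cite{BMEL24}, who prove that properly learning free-fermionic states is
$\mathsf{NP}$-hard. Hardness results of that kind go back to Pitt and
Valiant~\cite{PV88}. Our reduction allows the hypothesis to be any quantum state.

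The second application \cite[Theorems 3--5]{Yog19} says that efficient ontological
models are simulable, PAC learnable and efficiently learnable. This is the result
whose proof we simplify. Its hard part is PAC learnability. The original proof
establishes an entropy bound for random access codes, adapts it to arbitrary
thresholds, deduces a bound on the fat-shattering dimension, and then invokes a
theorem of Anthony and Bartlett~\cite{AB95}. One could instead write preparations
as diagonal density matrices and quote~\cite{Aar07}, but that result rests on the
same kind of machinery. Rademacher methods~\cite{KP02} offer another route,
through symmetrisation and a contraction inequality. We replace all of this by one
inequality about short lists of ontic states, which we then average.

The idea of replacing a mixture by a short random list is not ours. Schapire,
Freund, Bartlett and Lee~\cite{SFBL98} used it to prove margin bounds for voting
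classifiers, and theirs is the closest earlier argument. Those bounds were
sharpened by Breiman~\cite{Bre99} and by Larsen and Schalburg~\cite{LS25}, whose
more general theorem for voting classifiers has the rate we obtain here. Our
contribution is a stripped-down form of the argument, which proves Yoganathan's
theorem directly and also works for non-commuting measurements. To find the
hypothesis we use Novikoff's perceptron argument~\cite{Nov62}, in its known role
as a proof of the approximate Carath\'eodory theorem (see~\cite{BHR15}).

\subsubsection*{Organisation}

Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:entangled}
concerns slightly entangled states. Section~\ref{sec:EOM} contains the whole of
the simplified proof and does not depend on Section~\ref{sec:entangled}. The
Appendix extends the argument to arbitrary quantum states.

\section{Learnability and efficient invertibility}
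\label{sec:prelims}

A measurement is an operator $0\preceq E\preceq I$, which accepts the state $\rho$
with probability $\Tr(E\rho)$. Let $\Cc=\bigcup_n\Cc_n$ be a class of states and
$\Mm=\bigcup_n\Mm_n$ a class of measurements, where $n$ counts qubits.
Measurements have descriptions of length $\poly(n)$. The class $\Cc$ is
\textit{efficiently simulable} under $\Mm$ if its states also have such
descriptions, from which $\Tr(E\rho)$ can be computed to additive error $\epsilon$
in time $\poly(n,1/\epsilon)$.

Learning involves a statistical requirement and a computational one. For the
first, fix a distribution $\Dd$ on $\Mm_n$, a target $g:\Mm_n\to[0,1]$, a class of
hypotheses $h:\Mm_n\to[0,1]$, and parameters $0\le\eta<\gamma\le1$ and
$\epsilon,\delta\in(0,1)$.

\begin{definition}
(Good sample) Put $\err(h)=\Pr_{E\sim\Dd}[\,|h(E)-g(E)|>\gamma\,]$. A hypothesis
$h$ fits the sample $E_1,\dots,E_m$ if $|h(E_i)-g(E_i)|\le\eta$ for all $i$. The
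sample is good if every hypothesis that fits it has $\err(h)\le\epsilon$.
\end{definition}

Samples are always drawn independently from $\Dd$. Aaronson's quantum Occam's
razor \cite[Theorem 1.1]{Aar07} concerns $g(E)=\Tr(E\rho)$ and
$h(E)=\Tr(E\sigma)$. It says that for $\eta\le\gamma\epsilon/7$ the sample is good
with probability at least $1-\delta$ once
\begin{equation}\label{eq:aaronson}
m\ge\frac{K}{\gamma^2\epsilon^2}\Big(\frac{n}{\gamma^2\epsilon^2}
\log^2\frac1{\gamma\epsilon}+\log\frac1\delta\Big),
\end{equation}
where $K$ is a constant. A guarantee of this form is what \textit{PAC learnable}
means in~\cite{Yog19}. We use Eq.~\eqref{eq:aaronson} only as the benchmark to
meet.

\begin{definition}\label{def:learn}
(Efficient learning~\cite{Yog19}) The class $\Cc$ is efficiently learnable under
$\Mm$ if there are two classical algorithms as follows.
\begin{itemize}
\item Given $\eta\in(0,1]$ and any training set
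$\{(E_i,\Tr(E_i\rho))\}_{i\in[m]}$ with $\rho\in\Cc_n$ and $E_i\in\Mm_n$, the
algorithm $L_1$ runs in time $\poly(n,m,1/\eta)$. It returns a polynomial-length
description of a state $\sigma$ with $|\Tr(E_i\sigma)-\Tr(E_i\rho)|\le\eta$ for
all $i$.
\item Given that description and any $E\in\Mm_n$, the algorithm $L_2$ computes
$\Tr(E\sigma)$ in polynomial time.\footnote{The description length and the runtime
of $L_2$ are written as $\poly(n)$ in~\cite{Yog19}, with numerical precision
suppressed. Some dependence on $\eta$ is unavoidable even for one qubit. Our
algorithms achieve $\poly(n,\log(1/\eta))$, and our hardness result allows
$\poly(n,m,1/\eta)$.}
\end{itemize}
\end{definition}

Efficient invertibility asks that one can efficiently characterise the states
compatible with each data point, and then produce a state compatible with all of
them, in the format used by the simulator. Such a procedure is an algorithm $L_1$,
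and the simulator serves as $L_2$. This proves that the condition suffices. The
question in each example is whether the common state really can be found.

\section{Slightly entangled states are not efficiently learnable unless
\texorpdfstring{$\PNP$}{P = NP}}
\label{sec:entangled}

\begin{definition}
(Low Schmidt rank states and measurements~\cite{Yog19}) Let $L\ge1$ be a
polynomial. A pure $n$-qubit state is $L$-entangled if its Schmidt rank across
every bipartition is at most $L(n)$. For a circuit $U$ of one- and two-qubit
gates, let $D$ be the largest number of gates that touch or cross any one line.
The projector $(I+U^\dagger Z_jU)/2$ is a low Schmidt rank measurement if $D$ is
polynomially bounded.
\end{definition}

The argument for \cite[Theorem 2]{Yog19} writes the unknown state as a matrix
product state and turns each data point into a polynomial equation in the
parameters. Its second step calls for a simultaneous solution of these equations,
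but gives no algorithm to find one. The next theorem shows that no other method
can fill this gap unless $\PNP$.

\begin{theorem}\label{thm:hard}
Suppose that $\Cc$ contains the computational basis states and that $\Mm$ contains
the measurements with $D\le5$. If $\Cc$ is efficiently learnable under $\Mm$, then
$\PNP$. This applies to the $L$-entangled states for every $L\ge1$.
\end{theorem}

\begin{proof}
We decide whether a Boolean circuit of AND and NOT gates is satisfiable. We may
assume that each AND gate has distinct inputs. Assign a bit, and a qubit, to each
input and each gate, $n$ in all. The circuit is satisfiable exactly when some
$x\in\{0,1\}^n$ obeys a list of constraints of the forms
\[
x_c\oplus x_ax_b=0,\qquad x_c\oplus x_a=1,\qquad x_c=z\quad(z\in\{0,1\}),
\]
one for each gate and one for the output.

The projector onto the basis states obeying one constraint has $D\le5$. For the
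first form, apply a Toffoli gate and read line $c$. That gate is a product of five
two-qubit gates~\cite{Bar95}. For the other forms, at most a CNOT and an $X$ are
needed.

Suppose the list is satisfiable. For $j=1,\dots,n$ do the following, writing $m$
for the current length of the list.
\begin{enumerate}
\item Label each of the $m$ projectors with the value $1$. This is a valid
training set for $|x\rangle$, where $x$ is any solution. Run $L_1$ with
$\eta=1/(4m)$ to get $\sigma$.
\item Let $y$ denote the outcome of measuring $\sigma$ in the computational basis.
Use $L_2$ to find $z$ with $\Pr[y_j=z]\ge3/8$. Additive accuracy $1/8$ is enough
for this.
\item Append the constraint $x_j=z$. The string $y$ violates one of the old
constraints with probability at most $m\eta=1/4<3/8$, so the list is still
satisfiable.
\end{enumerate}
After $n$ rounds all bits are fixed, and they form a solution. For an arbitrary
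circuit, run this procedure up to its polynomial time bound and accept only if it
returns a string obeying the constraints.
\end{proof}

Jozsa's simulation takes time $n\poly(2^D)$ \cite[Theorem 1]{Joz06}. It is
therefore efficient for $D=O(\log n)$, rather than for polynomial $D$ as quoted
in~\cite{Yog19}. In that range Theorem~\ref{thm:hard} has a converse, so its
complexity assumption is necessary. We take gate entries to have rational real and
imaginary parts, as the gates above do.

\begin{theorem}
If $\PNP$, then $L$-entangled states are efficiently learnable under the
measurements with $D=O(\log n)$.
\end{theorem}

\begin{proof}
Successive Schmidt decompositions~\cite{Vid03} write the unknown state as
$\psi=V_n\cdots V_1$. Here
$V_j:\mathbb C^{r_{j-1}}\to\mathbb C^2\otimes\mathbb C^{r_j}$ is an isometry,
extended by the identity on the earlier qubits, with $r_0=r_n=1$ and $r_j\le L$.
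Round the entries to $O(\log(nL/\eta))$ bits, so that each $V_j$ moves by at most
$\eta/(32n)$ in operator norm. The new product $\phi$ satisfies
\[
\|\phi-\psi\|\le(1+\eta/(32n))^n-1\le\eta/16 .
\]
Hence $\phi/\|\phi\|$ is within $\eta/8$ of $\psi$, and reproduces every
acceptance probability to within $\eta/4$.

For any list of matrices of these sizes, $\langle\phi|E|\phi\rangle$ and
$\langle\phi|\phi\rangle$ are tensor networks in which the indices crossing
between consecutive lines take at most $L^22^{O(D)}$ joint values. Contracting one
line at a time, as in \cite[Section 4]{Joz06}, evaluates them in polynomial time.
This gives $L_2$.

Now read the labels to accuracy $\eta/4$. Finding a list of the above precision
with $\phi\ne0$, whose normalised state matches these readings to within $\eta/2$,
is an $\mathsf{NP}$ search problem. We have shown that it has a solution, so
$\PNP$ gives $L_1$.
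\end{proof}

\section{Efficient ontological models are learnable by averaging}
\label{sec:EOM}

An ontological model~\cite{HS10} explains measurement statistics as averages over
a hidden variable.

\begin{definition}
(Efficient ontological model, EOM~\cite{Yog19}) An EOM for $\Cc$ under $\Mm$
consists, for each $n$, of a set $\Lambda$ of $N\le\poly(n)$ ontic states, a
function $f:\Lambda\times\Mm_n\to[0,1]$, and a distribution $p_\rho$ on $\Lambda$
for each $\rho\in\Cc_n$, such that
$\Tr(E\rho)=\sum_\lambda p_\rho(\lambda)f(\lambda,E)$. Both $f$ and $p_\rho$ are
computable in polynomial time. A preparation is any distribution $q$ on $\Lambda$,
and its predictions are
\[
f_q(E)=\sum_{\lambda}q(\lambda)f(\lambda,E).
\]
\end{definition}

Simulability \cite[Theorem 3]{Yog19} is immediate: describe $\rho$ by the table of
$p_\rho$ and add up the $N$ terms. For learning, exactly as in~\cite{Yog19}, the
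target is $f_p$ for an unknown preparation $p$, and the hypotheses are all the
functions $f_q$. They need not come from quantum states.

\begin{theorem}\label{thm:occam}
(Occam's razor for EOMs) The sample is good with probability at least $1-\delta$
provided that
\begin{equation}\label{eq:m}
m\ge\frac4\epsilon\ln\frac{N^k}{\delta},
\qquad\text{where}\quad
k=\Big\lceil\frac{2\ln(12/\epsilon)}{(\gamma-\eta)^2}\Big\rceil .
\end{equation}
\end{theorem}

We use Hoeffding's inequality~\cite{Hoe63}: the mean of $k$ independent
$[0,1]$-valued variables differs from its expectation by more than $t$ with
probability at most $2e^{-2kt^2}$. For $t=(\gamma-\eta)/2$ and our choice of $k$,
this is at most $\epsilon/6$.

\begin{proof}
Say that a list $s=(\lambda_1,\dots,\lambda_k)\in\Lambda^k$ \textit{fails} on $E$
if
\[
\Big|\frac1k\sum_{j=1}^kf(\lambda_j,E)-f_p(E)\Big|>\frac{\gamma+\eta}2 .
\]
Let $a(s)$ be the probability that $s$ fails on $E\sim\Dd$, and let $b(s)$ be the
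number of sample points on which it fails. The sample points are independent, so
\[
\Ex\,2^{-b(s)}=(1-a(s)/2)^m\le e^{-ma(s)/2}.
\]
Thus $\sum_se^{ma(s)/2}2^{-b(s)}$ has expectation at most $N^k$. By Markov's
inequality, with probability at least $1-\delta$ this sum, and hence each of its
terms, is at most $N^k/\delta\le e^{m\epsilon/4}$. Taking logarithms gives
\begin{equation}\label{eq:key}
a(s)\le\frac{2b(s)}m+\frac\epsilon2\qquad\text{for every }s\in\Lambda^k .
\end{equation}

Fix a sample for which Eq.~\eqref{eq:key} holds, and any $q$ such that $f_q$ fits
it. Draw the entries of $s$ independently from $q$. For each fixed $E$, the mean
$\frac1k\sum_jf(\lambda_j,E)$ is within $(\gamma-\eta)/2$ of $f_q(E)$, except with
probability at most $\epsilon/6$. So $s$ fails on each $E_i$ with probability at
most $\epsilon/6$. It fails with probability at least $1-\epsilon/6$ on each $E$
with $|f_q(E)-f_p(E)|>\gamma$. Averaging Eq.~\eqref{eq:key} over $s$ therefore
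gives
\[
\err(f_q)-\frac\epsilon6\le\Ex_s\,a(s)
\le\frac2m\,\Ex_s\,b(s)+\frac\epsilon2\le\frac\epsilon3+\frac\epsilon2 ,
\]
so $\err(f_q)\le\epsilon$.
\end{proof}

Since $N\le\poly(n)$, the number of samples required is
\[
O\Big(\frac1\epsilon\Big(\frac{\log n\,\log(2/\epsilon)}{(\gamma-\eta)^2}
+\log\frac1\delta\Big)\Big).
\]
When $\eta\le\gamma\epsilon/7$ we have $\gamma-\eta\ge6\gamma/7$, and both terms
improve on those of Eq.~\eqref{eq:aaronson}. This proves \cite[Theorem 4]{Yog19}.
It also covers the full range $\eta<\gamma$ treated in the appendix of that paper,
with $\log(2/\epsilon)$ in place of the squared logarithm that comes
from~\cite{AB95}.

It remains to find a preparation that fits, which is \cite[Theorem 5]{Yog19}. A
list of ontic states does this job too.

\begin{theorem}\label{thm:efficient}
EOMs are efficiently learnable, with preparations as hypotheses.
\end{theorem}

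\begin{proof}
Let $d_i=f_p(E_i)$ be the labels.
\begin{enumerate}
\item For each $\lambda$ form the vector
$v_\lambda=(f(\lambda,E_i)-d_i)_{i\in[m]}\in[-1,1]^m$. Since
$\sum_\lambda p(\lambda)v_\lambda=0$, every $r\in\mathbb R^m$ has
$\langle r,v_\lambda\rangle\le0$ for some $\lambda$.
\item Start from $r=0$. Choose such a $\lambda$, add $v_\lambda$ to $r$, and
repeat, for $T=\lceil4m/\eta^2\rceil$ rounds in all. Each round increases
$\|r\|_2^2$ by at most $m$. If $q(\lambda)$ is the fraction of rounds in which
$\lambda$ was chosen, then
\[
|f_q(E_i)-d_i|=|r_i|/T\le\sqrt{m/T}\le\eta/2\qquad\text{for all }i .
\]
\item Round all but one of the weights down to multiples of
$1/\lceil2N/\eta\rceil$, and give the remainder to the last. This moves mass at
most $\eta/2$, so the result fits the data to within $\eta$. It takes
$O(N\log(2N/\eta))$ bits to write down.
\end{enumerate}
These steps form $L_1$. They use $Nm$ evaluations of $f$ and $O(Nm^2/\eta^2)$
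arithmetic operations.\footnote{Exact real arithmetic is not needed. Take
$T=\lceil16m/\eta^2\rceil$, replace the entries of each $v_\lambda$ by dyadic
approximations in $[-1,1]$ with error at most $1/(2T)$, and choose $\lambda$ to
minimise the inner product. The minimum is at most $\|r\|_1/(2T)\le m/2$, so
$\|r\|_2^2$ grows by at most $2m$ per round. The error in step 2 is then at most
$\sqrt{2m/T}+1/(2T)\le\eta/2$.} The algorithm $L_2$ adds up the $N$ terms of
$f_q(E)$.
\end{proof}

\begin{thebibliography}{BMEL24}

\bibitem[Aar05]{Aar05} S. Aaronson. Limitations of quantum advice and one-way
communication. \textit{Theory of Computing} 1 (2005), 1--28.

\bibitem[Aar07]{Aar07} S. Aaronson. The learnability of quantum states.
\textit{Proc. R. Soc. A} 463 (2007), 3089--3114. arXiv:quant-ph/0608142.

\bibitem[AW02]{AW02} R. Ahlswede and A. Winter. Strong converse for identification
via quantum channels. \textit{IEEE Trans. Inf. Theory} 48 (2002), 569--579.

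\bibitem[AB95]{AB95} M. Anthony and P. Bartlett. Function learning from
interpolation. \textit{EuroCOLT} (1995), 211--221.

\bibitem[Bar+95]{Bar95} A. Barenco et al. Elementary gates for quantum
computation. \textit{Phys. Rev. A} 52 (1995), 3457--3467.

\bibitem[BMEL24]{BMEL24} L. Bittel, A. A. Mele, J. Eisert and L. Leone.
PAC-learning of free-fermionic states is NP-hard. arXiv:2404.03585 (2024).

\bibitem[BHR15]{BHR15} A. Blum, S. Har-Peled and B. Raichel. Sparse approximation
via generating point sets. arXiv:1507.02574 (2015).

\bibitem[Bre99]{Bre99} L. Breiman. Prediction games and arcing algorithms.
\textit{Neural Computation} 11 (1999), 1493--1517.

\bibitem[Gol65]{Gol65} S. Golden. Lower bounds for the Helmholtz function.
\textit{Phys. Rev.} 137 (1965), B1127--B1128.

\bibitem[HS10]{HS10} N. Harrigan and R. W. Spekkens. Einstein, incompleteness, and
the epistemic view of quantum states. \textit{Found. Phys.} 40 (2010), 125--157.

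\bibitem[Hoe63]{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \textit{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem[Joz06]{Joz06} R. Jozsa. On the simulation of quantum circuits.
arXiv:quant-ph/0603163 (2006).

\bibitem[KP02]{KP02} V. Koltchinskii and D. Panchenko. Empirical margin
distributions and bounding the generalization error of combined classifiers.
\textit{Ann. Statist.} 30 (2002), 1--50.

\bibitem[LS25]{LS25} K. G. Larsen and N. Schalburg. Tight margin-based
generalization bounds for voting classifiers over finite hypothesis sets.
arXiv:2511.20407 (2025).

\bibitem[Nov62]{Nov62} A. B. J. Novikoff. On convergence proofs on perceptrons.
\textit{Proc. Symp. Mathematical Theory of Automata} 12 (1962), 615--622.

\bibitem[PV88]{PV88} L. Pitt and L. G. Valiant. Computational limitations on
learning from examples. \textit{J. ACM} 35 (1988), 965--984.

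\bibitem[Roc18]{Roc18} A. Rocchetto. Stabiliser states are efficiently
PAC-learnable. \textit{Quantum Inf. Comput.} 18, no. 7\&8 (2018).

\bibitem[SFBL98]{SFBL98} R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee.
Boosting the margin: a new explanation for the effectiveness of voting methods.
\textit{Ann. Statist.} 26 (1998), 1651--1686.

\bibitem[Tho65]{Tho65} C. J. Thompson. Inequality with applications in statistical
mechanics. \textit{J. Math. Phys.} 6 (1965), 1812--1813.

\bibitem[Vid03]{Vid03} G. Vidal. Efficient classical simulation of slightly
entangled quantum computations. \textit{Phys. Rev. Lett.} 91 (2003), 147902.

\bibitem[Yog19]{Yog19} M. Yoganathan. A condition under which classical
simulability implies efficient state learnability. arXiv:1907.08163 (2019).

\end{thebibliography}

\appendix
\section*{Appendix}

The proof of Theorem~\ref{thm:occam} works because Eq.~\eqref{eq:key} is linear,
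and so can be averaged against any hypothesis. For quantum states it becomes an
operator inequality on $k$ copies. This gives a direct proof of the quantum
Occam's razor, which is quoted as Theorem 1 in~\cite{Yog19}. Amplifying by taking
copies is a standard device (see~\cite{Aar05}), and the matrix exponential method
is that of Ahlswede and Winter~\cite{AW02}. The one extra tool is the
Golden--Thompson inequality~\cite{Gol65,Tho65}: $\Tr e^{S+X}\le\Tr(e^Se^X)$ for
Hermitian $S$ and $X$.

\begin{theorem}
(Quantum Occam's razor) Let the target be an $n$-qubit state $\rho$, let the
hypotheses be all $n$-qubit states, and take $k$ as in Eq.~\eqref{eq:m}. The
sample is good with probability at least $1-\delta$ provided that
$m\ge\frac8\epsilon\ln(2^{nk}/\delta)$.
\end{theorem}

\begin{proof}
Let $F(E)$ be the following measurement on $nk$ qubits. Apply $E$ to each of the
$k$ registers, and accept if the fraction of acceptances differs from $\Tr(E\rho)$
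by more than $(\gamma+\eta)/2$. Put
\[
A=\Ex_{E\sim\Dd}F(E),\qquad B=\sum_{i=1}^mF(E_i),\qquad
X_i=\frac A4-\frac{F(E_i)}2 .
\]
Since $0\preceq F(E)\preceq I$, we have $\|X_i\|\le1$ and
\[
\Ex X_i=-\tfrac14A,\qquad
\Ex X_i^2=\tfrac14\Ex\big[F(E_i)^2\big]-\tfrac3{16}A^2\preceq\tfrac14A .
\]
As $e^x\le1+x+x^2$ on $[-1,1]$, it follows that $\Ex\,e^{X_i}\preceq I$. Applying
Golden--Thompson and independence to one summand at a time gives
$\Ex\Tr e^{X_1+\dots+X_m}\le\Tr I=2^{nk}$. By Markov's inequality, with
probability at least $1-\delta$ every eigenvalue of $\sum_iX_i=mA/4-B/2$ is at
most $\ln(2^{nk}/\delta)\le m\epsilon/8$. In that case
\[
A\preceq\frac{2B}m+\frac\epsilon2I .
\]

Let $\sigma$ fit such a sample. By Hoeffding's inequality,
$\Tr(F(E)\sigma^{\otimes k})$ is at most $\epsilon/6$ when $E$ is a sample point,
and at least $1-\epsilon/6$ when $|\Tr(E\sigma)-\Tr(E\rho)|>\gamma$. Hence
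\[
\err(\sigma)-\frac\epsilon6\le\Tr(A\sigma^{\otimes k})
\le\frac2m\Tr(B\sigma^{\otimes k})+\frac\epsilon2
\le\frac\epsilon3+\frac\epsilon2 .\qedhere
\]
\end{proof}

The number of samples required is
\[
O\Big(\frac1\epsilon\Big(\frac{n\log(2/\epsilon)}{(\gamma-\eta)^2}
+\log\frac1\delta\Big)\Big).
\]
This improves on Eq.~\eqref{eq:aaronson}. It also improves on
\cite[Theorem 1.2]{Aar07}, which has $\log^2\frac{n}{(\gamma-\eta)\epsilon}$ where
we have $\log(2/\epsilon)$. In particular slightly entangled states can be learned
from few samples, and the obstruction of Section~\ref{sec:entangled} is purely
computational.

\end{document}
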